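\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\cl}{\mathcal}
\newcommand{\e}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rad}{\mathfrak{R}_n^{\mathrm{ad}}}
\newcommand{\Rna}{\mathfrak{R}_n^{\mathrm{na}}}
\newcommand{\Kad}{K_{\mathrm{ad}}}
\newcommand{\Kna}{K_{\mathrm{na}}}
\DeclareMathOperator{\tr}{tr}

\title{Second-Order Minimax Theory for Finite Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the design-based minimax mean squared error, over all designs and estimators, for $n$ noninterfering blocks that share an arbitrary fixed finite structure. The model includes multi-arm and factorial trials, partial interference, shape restrictions and noisy measurement. The estimand is any identified vector of population averages. We prove that the minimax risk is $V/n-O(n^{-4/3})$, even over adaptive designs, where $V$ solves a convex program on one block. A second convex program decides whether the adaptive correction has exact order $n^{-4/3}$. If some solution of the first program uses every assignment, we determine the coefficient of $n^{-4/3}$ for both adaptive and nonadaptive designs. It is given by ground-state energies of Schr\"odinger type, with a potential derived from the sharp bound on the randomization variance. Two-stage and i.i.d.\ designs, respectively, attain it. The Airy law recently found for two arms is an extremal case. For all pairwise comparisons of $k$ arms with bounded outcomes, it is replaced by the energy of $k$ quantum particles on a line with linear attraction.
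\end{abstract}

\section{Introduction}

An experimenter makes two choices, a design and an estimator. The minimax risk over both measures how difficult an experiment is when the potential outcomes are fixed and no sampling model is assumed. For two arms without interference, this risk was recently characterized by Sudijono, Dobriban and Tchetgen Tchetgen \cite{SDT} and by Hull \cite{Hull}. For outcomes in $[0,1]$, the first of these papers proves that it equals
\begin{equation}\label{eq:airy}
\frac1n-\frac{K_A}{n^{4/3}}+o(n^{-4/3}),\qquad K_A=4^{1/3}|a_1'|\approx1.617,
\end{equation}
where $a_1'$ is the first zero of the derivative of the Airy function. The relative correction decays like $n^{-1/3}$, so it remains substantial at realistic sample sizes.

The proof of \eqref{eq:airy} uses a special feature of two arms: a recoding of the data removes the design from the problem and leaves a binomial model. This leaves open what happens with several arms, under interference, or when the best design depends on the unknown outcomes. It also leaves open which experiments have an $n^{-4/3}$ term at all. We address these questions for the whole class of experiments built from finite blocks.

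\subsection{Main Results}

A \emph{finite experiment} consists of finite sets $\cl T$ of types, $\cl A$ of assignments and $\cl O$ of outcomes, known probabilities $P_a(o\mid t)$, and a nonconstant function $g:\cl T\to\R^d$. These do not vary with $n$. Block $i=1,\dots,n$ has a fixed unknown type $t_i$. It receives one assignment $a$ and returns an independent draw from $P_a(\cdot\mid t_i)$. The estimand is $\tau=n^{-1}\sum_i g(t_i)$.

Usually a type is a table of potential outcomes and $P$ is deterministic. A block may be one subject, or a household or panel with arbitrary interference inside it. Restrictions such as monotonicity delete types. We assume throughout that $\tau$ is \emph{identified}: each coordinate of $g$ is a linear combination of the functions $t\mapsto P_a(o\mid t)$.

A \emph{nonadaptive} design is any joint law of the $n$ assignments. An \emph{adaptive} design chooses the next block and its assignment using all earlier outcomes. Designs and estimators may use auxiliary randomness. Let $\Rna$ and $\Rad$ denote
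\[
\inf_{\text{design},\,\hat\tau}\ \max_{t_1,\dots,t_n}\E|\hat\tau-\tau|^2
\]
over the two classes of designs.

Section \ref{sec:reduction} reduces the leading term to a single block. For every finite experiment there are a computable $V$ and a finite $C$ such that
\[
V/n-Cn^{-4/3}\le\Rad\le\Rna\le V/n .
\]
Thus the exponent in \eqref{eq:airy} is a universal limit on what bias, dependence and adaptivity can gain together.

Section \ref{sec:second} contains the main theorem. If some optimal single-block rule uses every assignment, then
\[
\Rad=\frac Vn-\frac{\Kad}{n^{4/3}}+o(n^{-4/3}),\qquad
\Rna=\frac Vn-\frac{\Kna}{n^{4/3}}+o(n^{-4/3}),
\]
with variational formulas for both constants. The least favorable population need not be unique or interior, and no smoothness is assumed. Without the condition on assignments, we still characterize exactly when $V/n-\Rad$ has order $n^{-4/3}$. This requires the sharp variance bound to have its maximum at a kink or on a boundary.

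Section \ref{sec:examples} evaluates the constants. For $k$ arms with outcomes in $[0,1]$, the minimax risk for the squared error averaged over all pairwise effects is
\[
\frac{k}{2n}-\frac{c_kk^{2/3}}{n^{4/3}}+o(n^{-4/3}),\qquad 1.0187<c_k<1.0242,
\]
where $c_k$ is a normalized $k$-particle ground-state energy. We also treat factorial effects and monotone treatments, and give an experiment with $\Kna=0<\Kad$.

\subsection{Related Work}

The closest results are the two-arm theorems of \cite{SDT,Hull}. Hodges and Lehmann \cite{HL82} solve the analogous problem for survey sampling, where the correction has order $n^{-3/2}$. Aronow and Lopatto \cite{AL} find the exact minimax risk of unbiased sampling strategies with unit-specific bounds. Kandiros, Harshaw and S\"avje \cite{KHS} and Karwa and Airoldi \cite{KA} bound minimax rates under interference, and the latter also obtain the leading constant for two arms without interference. Those two papers allow connected networks, which we do not. Our subject is the exact first and second terms.

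Several ingredients have classical sources. Zhang \cite{Zhang} gives first-order information bounds for sums of unobserved variables under a fixed observation scheme. Polyanskiy and Wu \cite{PW} use convex duality to obtain rates for averages of fixed parameters. Duality in optimal design goes back to Elfving \cite{Elfving}. For superpopulation estimands, efficiency bounds over adaptive designs appear in \cite{Armstrong,LS}, and two-stage designs in \cite{HHK}. The function $v$ below extends the sharp variance bound of Aronow, Green and Lee \cite{AGL}.

The link between second-order minimax risk and principal eigenvalues is due to Levit \cite{Levit} and Bickel \cite{Bickel}; see also \cite{JM}. It was brought to randomized experiments in \cite{SDT}, which traces the exponent $4/3$ to a linear decay of the maximal variance. We follow that strategy, using the information inequality as a differential inequality as in \cite{HL51,GL}. Here there is no explicit ground state, and the design cannot be eliminated. The main new steps are an information inequality that holds for every design and an existence argument for the shrinkage function.

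\section{Reduction to a Single Block}\label{sec:reduction}

A \emph{rule} $u=(\pi,\psi)$ is a distribution $\pi$ on $\cl A$ and a function $\psi:\cl A\times\cl O\to\R^d$ such that $\E_t\psi(A,O)=g(t)$ for every $t$, where $A\sim\pi$ and $O\sim P_A(\cdot\mid t)$. By identification, every $\pi$ of full support is part of a rule. Define
\begin{equation}\label{eq:V}
V=\min_u\max_t\E_t|\psi-g(t)|^2 .
\end{equation}
This is a convex program in the variables $(\pi_a,\pi_a\psi(a,o))$. We call its solutions \emph{optimal rules}.

Write $\eta^t=(P_a(o\mid t))_{a,o}$. For a scalar or $\R^d$-valued measure $\nu$ on $\cl T$, put $\nu P=\sum_t\eta^t\nu(t)^\top$, with entries $\nu P_a(o)$. The data identify a distribution $\mu$ of types only through $\eta=\mu P$. These \emph{observable laws} form a polytope $\cl H$, and $\D$ denotes the linear space parallel to its affine hull. Set
\begin{gather*}
s_u(\eta)=\sum_{a,o}\pi_a\eta_a(o)|\psi(a,o)|^2,\qquad H(\eta)=\inf_us_u(\eta),\\
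L(\eta)=\min\{\mu(|g|^2):\mu P=\eta\},\qquad v=H-L .
\end{gather*}
In a population with type frequencies $\mu$, the rule $u$ has average variance $s_u(\mu P)-\mu(|g|^2)$. The second term is the one that makes Neyman's variance unidentified. Hence $v(\eta)$ is the sharp upper bound on the variance of the best rule, given the observable law.

The dual problem involves pairs $z=(\mu,\nu)$, with $\mu$ a distribution and $\nu:\cl T\to\R^d$:
\[
\Phi(z)=2\sum_t\nu(t)\cdot g(t)-\mu(|g|^2)-\max_aJ_a(z),\qquad
J_a(z)=\sum_o\frac{|\nu P_a(o)|^2}{\mu P_a(o)} .
\]
Here $0/0=0$ and $c/0=\infty$ for $c>0$. The function $\Phi$ is jointly concave. We write $\Phi^\pi$ when $\max_aJ_a$ is replaced by $\sum_a\pi_aJ_a$.

\begin{lemma}[Duality]\label{lem:dual}
Optimal rules exist, $v$ is continuous and concave, and the following hold.
\begin{enumerate}
\item[(a)] $\max_\nu\Phi(\mu,\nu)=H(\mu P)-\mu(|g|^2)$ for every $\mu$.
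\item[(b)] $\min_u\max_t\{\E_t|\psi-g(t)|^2+y(\eta^t)\}=\max_{\cl H}(v+y)$ for every affine function $y$. In particular, $V=\max v=\max\Phi$.
\item[(c)] If $(\pi,\psi)$ is optimal and $\Phi(\mu,\nu)=V$, then $\nu P_a(o)=\mu P_a(o)\psi(a,o)$ whenever $\pi_a>0$.
\end{enumerate}
\end{lemma}

With $\bar\nu=\sum_t\nu(t)$, define a linear map from $\R^d$ to $\D$ by
\[
\Gamma(z)=\sum_t\eta^t\big\{\nu(t)-\mu(t)\big(g(t)+\bar\nu-\mu(g)\big)\big\}^\top .
\]
Throughout, $T=n\hat\tau$ and $G=n\tau$. The symbol $\E_\mu$ means that the types are drawn i.i.d.\ from $\mu$, and $D$ denotes the derivative.

\begin{lemma}[Information inequality]\label{lem:info}
For every adaptive design and estimator with finite maximum risk, the bias $\E_\mu(T-G)$ is a polynomial $b(\mu P)$. For every $z=(\mu,\nu)$ with $\Phi(z)>-\infty$,
\begin{equation}\label{eq:info}
\E_\mu|T-G|^2\ge n\Phi(z)+|b(\mu P)|^2+2\tr\{Db(\mu P)\Gamma(z)\}.
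\end{equation}
For a nonadaptive design with expected assignment frequencies $\pi$, we may replace $\Phi$ by $\Phi^\pi$.
\end{lemma}

\begin{theorem}[The leading term]\label{thm:first}
In every finite experiment, the minimax risk over unbiased procedures, adaptive or not, is exactly $V/n$. Moreover, there is $C<\infty$, depending on the experiment, such that for all $n$,
\[
V/n-Cn^{-4/3}\le\Rad\le\Rna\le V/n .
\]
\end{theorem}

\section{Analysis of the Second-Order Term}\label{sec:second}

Let $\cl Z$ be the set of maximizers of $\Phi$, and $M$ the set of maximizers of $v$. We say that $z=(\mu,\nu)$ \emph{lies over} $\mu P$. By Lemma \ref{lem:dual}, $M$ consists of the points over which some $z\in\cl Z$ lies. For $\eta\in M$, let $\cl C_\eta\subseteq\D$ be the cone generated by $\cl H-\eta$, and define the \emph{potential}
\[
W_\eta(x)=\lim_{\delta\downarrow0}W_\eta^\delta(x),\qquad W^\delta_\eta(x)=\frac{V-v(\eta+\delta x)}{\delta},\qquad x\in\cl C_\eta .
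\]
Put $W_\eta=\infty$ outside the cone. By concavity, $W_\eta^\delta$ decreases to $W_\eta$, which is nonnegative, positively homogeneous and subadditive.

A \emph{test family} at $\eta$ is a finite list of pairs $(z_j,\phi_j)$ with three properties. Each $z_j\in\cl Z$ lies over $\eta$. Each $\phi_j:\D\to\R$ is Lipschitz with compact support in the interior of $\cl C_\eta$. The function $\rho=\sum_j\phi_j^2$ integrates to one. Define
\begin{equation}\label{eq:K}
K(\eta)=\inf\int_{\{\rho>0\}}\Big\{\frac{|\sigma|^2}{\rho}+W_\eta\rho\Big\}dx,\qquad
\sigma=\sum_j\Gamma(z_j)^\top\nabla(\phi_j^2),
\end{equation}
where the infimum is over test families. We call the integral the \emph{energy} of the family. The adaptive constant is
\[
\Kad=\inf_{\eta\in M}K(\eta).
\]

For the nonadaptive constant, let $\pi$ have full support. \emph{Freezing} the design at $\pi$ gives a new finite experiment with a single assignment, whose outcome is the pair $(A,O)$ with $A\sim\pi$. We identify its observable laws with $\cl H$ and mark its other objects with a superscript $\pi$. Its dual function is $\Phi^\pi$. Fix an optimal $\psi$ for this experiment and put $J^\pi_a(\eta)=\sum_o\eta_a(o)|\psi(a,o)|^2$. By Lemma \ref{lem:dual}(c), this equals $J_a(z)$ for every $z\in\cl Z^\pi$ over $\eta$. Let $\Pi$ be the set of full-support $\pi$ with $V^\pi=V$, and set
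\begin{equation}\label{eq:Kna}
\Kna=\sup_{\pi\in\Pi}\ \sup_{\lambda\in\R^{\cl A}:\,\sum_a\lambda_a=0}\ \inf_{\eta\in M^\pi}\big\{K^\pi(\eta)+\lambda\cdot J^\pi(\eta)\big\}.
\end{equation}

\begin{assumption}\label{ass}
Some optimal rule has $\pi_a>0$ for every $a\in\cl A$.
\end{assumption}

The assumption is automatic for frozen experiments, so the next theorem also applies to any prescribed i.i.d.\ design that identifies $\tau$. By convexity, it holds in any experiment once we delete the assignments that no optimal rule uses. This deletion preserves $V$, but we do not claim that it preserves the second-order term.

\begin{theorem}[Second-order expansion]\label{thm:main}
Under Assumption \ref{ass}, $0\le\Kna\le\Kad<\infty$ and
\[
\Rad=\frac Vn-\frac{\Kad}{n^{4/3}}+o(n^{-4/3}),\qquad
\Rna=\frac Vn-\frac{\Kna}{n^{4/3}}+o(n^{-4/3}).
\]
The first expansion is attained by a two-stage design. The second is attained by i.i.d.\ assignment, with probabilities that may depend on $n$.
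\end{theorem}

Here is the idea behind \eqref{eq:K}. Let $(\pi^*,\psi^*)$ be an optimal rule of full support. Inverse probability weighting, followed by projection, gives a statistic $\zeta(A,O)$ in the affine hull of $\cl H$ with $\E_t\zeta=\eta^t$. Appendix \ref{app:A} shows that
\begin{equation}\label{eq:B}
\Gamma(z)=B(\mu):=\sum_t\mu(t)\,\E_t\big[\zeta\,(\psi^*-g(t))^\top\big]\qquad\text{for }z=(\mu,\nu)\in\cl Z .
\end{equation}
So $\Gamma$ is the randomization covariance between the estimated observable law and the estimation error. Let $\hat\eta$ be an average of values of $\zeta$, and subtract $n^{-2/3}h(n^{1/3}(\hat\eta-\eta))$ from an efficient estimator. At the law $\eta+n^{-1/3}x$, a Taylor expansion suggests that the worst-case risk is about
\[
V/n-n^{-4/3}\big\{W_\eta(x)+2\tr(Dh(x)\Gamma)-|h(x)|^2\big\}.
\]
We want the braces to be uniformly large, and \eqref{eq:K} is the dual of that problem. It involves several $z_j$ because populations with the same observable law can have different covariances $\Gamma$. In \eqref{eq:Kna}, the vector $\lambda$ shifts the assignment probabilities by $n^{-1/3}\lambda$.

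When $\Gamma$ is unique and injective, \eqref{eq:K} reduces to an ordinary Schr\"odinger problem in the dimension of the estimand. For $U:\R^d\to[0,\infty]$, write the ground-state energy of $-4\Delta+U$ as
\[
\Lambda[U]=\inf\Big\{\int4|\nabla\chi|^2+U\chi^2:\ \chi\text{ Lipschitz with compact support},\ \int\chi^2=1\Big\}.
\]

\begin{proposition}[Schr\"odinger form]\label{prop:slice}
If $z\in\cl Z$ lies over $\eta$, then
\[
K(\eta)\le\inf_{x\in\D}\Lambda\big[s\mapsto W_\eta(x+\Gamma(z)s)\big].
\]
Equality holds if $\Gamma(z)$ is injective and is the same for all $z\in\cl Z$ over $\eta$.
\end{proposition}

For a scalar estimand and a piecewise linear potential, the eigenvalue equation is a rescaled Airy equation on each piece with nonzero slope.

We next determine when the $n^{-4/3}$ term is present. Let $\cl Y$ be the compact convex set of affine functions $y$ on $\cl H$ with $|y|\le V-v$. With $e_1,\dots,e_d$ the standard basis, define
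\[
\|x\|_*=\max_{y\in\cl Y}\nabla y\cdot x,\qquad
\gamma=\min_{z\in\cl Z}\sum_{k=1}^d\|\Gamma(z)e_k\|_* .
\]
This is a finite-dimensional convex problem, because $\Gamma$ is linear on $\cl Z$; see \eqref{eq:linear}.

\begin{theorem}[When the correction has order $n^{-4/3}$]\label{thm:dich}
Consider any finite experiment, with or without Assumption \ref{ass}.
\begin{enumerate}
\item[(a)] If $\gamma>0$, then $V/n-\Rad=\Theta(n^{-4/3})$. If $\gamma=0$, then $V/n-\Rad=o(n^{-4/3})$.
\item[(b)] $\Kad\le4.06\,d^{1/3}\gamma^{2/3}$. If $d=1$, then also $\Kad\ge K_A\gamma^{2/3}$.
\end{enumerate}
\end{theorem}

The two-arm experiment has $\gamma=1$ and $\Kad=K_A$. It therefore has the smallest constant among scalar problems with the same $\gamma$.

If $v$ is differentiable at a maximizer in the relative interior of $\cl H$, then $\cl Y=\{0\}$ and $\gamma=0$. Hence an $n^{-4/3}$ term has only three possible sources: a kink in $L$, the boundary of $\cl H$, or a kink in $H$. The next section shows that each occurs.

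\section{Multi-Arm Trials and Other Examples}\label{sec:examples}

Consider $k$ arms with binary outcomes, so that $\cl T=\{0,1\}^k$ and assignment $a$ reveals $t_a$. Let $g(t)=Qt$, where $Q$ is a $d\times k$ matrix of rank $d$ with nonzero columns $q_a$ and $Q\one=0$. Put
\begin{gather*}
\pi^*_a=\frac{|q_a|}{\sum_b|q_b|},\qquad\Sigma=\sum_a\frac{q_aq_a^\top}{4\pi_a^*},\\
\|s\|_Q=\min\Big\{\sum_t\omega_t|Qt|^2:\ \omega\ge0,\ \sum_t\omega_tQt=s\Big\}.
\end{gather*}

\begin{theorem}[Multi-arm and factorial experiments]\label{thm:arms}
Suppose that $\ker Q$ is spanned by vectors in $\{-1,1\}^k$. Then Assumption \ref{ass} holds, and
\[
V=\frac14\Big(\sum_a|q_a|\Big)^2,\qquad\Kna=\Kad=\Lambda\big[s\mapsto\|\Sigma s\|_Q\big].
\]
Independent assignment with probabilities $\pi^*$ attains the expansion. The same expansion holds for potential outcomes in $[0,1]$.
\end{theorem}

The kernel condition holds for any complete set of contrasts, such as all comparisons with a control. It also holds for any set of effects in a two-level factorial experiment. The kink here comes from $L$, that is, from the unidentified part of the variance.

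\begin{corollary}[All pairwise comparisons]\label{cor:pairs}
Fix $k\ge2$ and take outcomes in $\{0,1\}$ or $[0,1]$. Let the loss be the squared error averaged over the $\binom k2$ pairwise effects. Both minimax risks equal
\[
\frac k{2n}-\frac{c_kk^{2/3}}{n^{4/3}}+o(n^{-4/3}),\qquad c_k=\frac{(k/4)^{1/3}E_k}{\binom k2},
\]
where $E_k$ is the ground-state energy of $-\Delta+\sum_{a<b}|x_a-x_b|$ on $\{x\in\R^k:\sum_ax_a=0\}$. Moreover $1.0187<|a_1'|=c_2\le c_k<1.0242$.
\end{corollary}

The case $k=2$ is \eqref{eq:airy}. Our last two examples illustrate the other two sources.

\begin{proposition}[Monotonicity and adaptivity]\label{prop:ex}
\leavevmode
\begin{enumerate}
\item[(a)] For the average effect in a two-arm binary experiment with $Y_i(1)\ge Y_i(0)$, we have $V=1$ and $\Kna=\Kad=4^{1/3}|a_1|\approx3.71$, where $a_1$ is the first zero of the Airy function.
\item[(b)] Let $g(t)=t\in\{0,1\}$, and give each subject one of two tests. The first is positive with probability $t/2$ and the second with probability $(1+t)/2$. Then Assumption \ref{ass} holds, $V=1/2$, $\Kna=0$ and $\Kad=|a_1'|$.
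\end{enumerate}
\end{proposition}

Theorem \ref{thm:first} bounds the gain from adaptivity by $O(n^{-4/3})$, and part (b) shows that this order is attained.

\section{Discussion}

For finite experiments, the sharp variance bound $v$ is central to minimax estimation. Its maximum is the leading constant, and its slopes at the maximum form the potential in the second term. The failure to identify the randomization variance is usually seen as an obstacle to inference. In multi-arm trials it is also what produces the slowly decaying gain from shrinkage.

Three questions remain. Without Assumption \ref{ass} we know when the adaptive correction has order $n^{-4/3}$, but we have not found its coefficient. When $\gamma=0$ we have not determined the order of the correction. Finally, our constants concern a fixed block structure, so growing blocks and connected networks need other arguments.

\appendix

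\section{Proofs for Section \ref{sec:reduction}}\label{app:A}

We use Sion's theorem \cite{Sion} in the following form. Suppose a real function on a product of convex sets, one of them compact, is concave and upper semicontinuous in one variable and convex and lower semicontinuous in the other. Then its sup-inf equals its inf-sup. We discard all pairs $(a,o)$ that have probability zero under every type.

\begin{proof}[Proof of Lemma \ref{lem:dual}]
The function $L$ is the value of a linear program, so it is convex, piecewise linear and Lipschitz. The function $H$ is a finite-valued infimum of linear functions, so it is concave and upper semicontinuous. A finite concave function on a polytope is lower semicontinuous \cite[Theorem 10.2]{Rock}. Hence $H$ and $v$ are continuous.

(a) Let $u=(\pi,\psi)$ be a rule and $\eta=\mu P$. Unbiasedness gives
\[
\sum_t\nu(t)\cdot g(t)=\sum_{a,o}\pi_a\,\nu P_a(o)\cdot\psi(a,o).
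\]
So $\Phi$ depends on $\nu$ only through $\nu P$. It is upper semicontinuous, and $J_a\ge\sum_o|\nu P_a(o)|^2$. Its superlevel sets are therefore compact in the variables $(\mu,\nu P)$, and its suprema are attained. When $\Phi(\mu,\nu)$ is finite, completing the square gives
\begin{equation}\label{eq:gap}
s_u(\eta)-\mu(|g|^2)-\Phi(\mu,\nu)\ge\sum_{\eta_a(o)>0}\pi_a\eta_a(o)\Big|\psi(a,o)-\frac{\nu P_a(o)}{\eta_a(o)}\Big|^2 .
\end{equation}
This proves one inequality in (a).

For the other, let $F(\pi,\nu)=\Phi^\pi(\mu,\nu)+\mu(|g|^2)$ on the subspace of $\nu$ where all $J_a$ are finite. If $\pi$ has full support, minimizing $s_{(\pi,\psi)}(\eta)$ over unbiased $\psi$ is a feasible convex quadratic program. Its Lagrange multipliers give a $\nu$ with $\nu P_a(o)=\eta_a(o)\psi(a,o)$, and then $F(\pi,\nu)=s_{(\pi,\psi)}(\eta)\ge H(\eta)$. For arbitrary $\pi$, choose $\pi'\ge(1-\e)\pi$ of full support. Rescaling $\nu$ shows that
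\[
\sup_\nu F(\pi,\nu)\ge(1-\e)\sup_\nu F(\pi',\nu)\ge(1-\e)H(\eta).
\]
Sion's theorem now gives $\sup_\nu\min_\pi F\ge H(\eta)$.

(b) In the variables $(\pi_a,\pi_a\psi(a,o))$ the unbiasedness constraints are linear, and each $s_u(\eta^t)$ is a sum of quadratic-over-linear terms. The objective is thus convex and lower semicontinuous with compact sublevel sets, so its minimum is attained. Write the maximum over $t$ as a maximum over $\mu$ and apply Sion's theorem. The value is $\max_\mu\{H(\mu P)-\mu(|g|^2)+y(\mu P)\}=\max(v+y)$.

(c) In this case the left side of \eqref{eq:gap} is at most $V-V=0$.
\end{proof}

We record two consequences. Let $z\in\cl Z$. Multiplying the identity in (c) by $\pi_a$ and summing over $(a,o)$ gives $\bar\nu=\mu(g)$. Hence
\begin{equation}\label{eq:linear}
\Gamma(z)=\sum_t\eta^t\{\nu(t)-\mu(t)g(t)\}^\top,\qquad z\in\cl Z,
\end{equation}
and $\{(\mu P,\Gamma(z)):z\in\cl Z\}$ is compact and convex. Under Assumption \ref{ass}, part (c) also gives
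\[
\sum_t\eta^t\nu(t)^\top=\sum_{a,o}\pi_a^*\zeta(a,o)\,\nu P_a(o)^\top=\sum_t\mu(t)\E_t[\zeta\psi^{*\top}],
\]
which proves \eqref{eq:B}.

\begin{proof}[Proof of Lemma \ref{lem:info}]
Number the blocks in the order in which they are visited. Given the auxiliary randomness, the earlier types and data, and $A_i$, the type $t_i$ has law $\mu$. The probability of an observed history is therefore $\prod_i\eta_{a_i}(o_i)$ times a factor free of $\mu$, where $\eta=\mu P$. So $\E_\mu T$ is a polynomial in $\eta$. By identification, $\E_\mu G=n\mu(g)$ is linear in $\eta$. This proves the first claim.

Put $\theta=\mu(g)$, $\bar g=g-\theta$ and $\xi=\nu-\mu\bar\nu$, and define
\[
S=\sum_i\frac{\xi P_{A_i}(O_i)}{\mu P_{A_i}(O_i)},\qquad\bar G=\sum_i\bar g(t_i).
\]
Each $\xi P_a$ has total mass zero and vanishes wherever $\mu P_a$ does. Thus $S$ is a sum of martingale differences, and
\begin{equation}\label{eq:score}
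\E|S|^2=\sum_i\E J_{A_i}(z)-n|\bar\nu|^2\le n\max_aJ_a(z)-n|\bar\nu|^2 .
\end{equation}
Differentiate the $k$th coordinate of $\E_\mu T$ in the direction $\xi_kP$, and that of $\E_\mu(T-G)$ along the path $\mu(1+r\bar g_k)$ at $r=0$. Summing over $k$ gives
\[
\E[T\cdot S]=\tr(Db\;\xi P)+n\sum_t\xi(t)\cdot g(t),\qquad
\E[(T-G)\cdot\bar G]=\tr\big(Db\;(\bar g\mu)P\big).
\]
Let $Z=S-\bar G$, which has mean zero. Since $\Gamma=(\xi-\bar g\mu)P$,
\[
\E[(T-G)\cdot Z]=\tr(Db\,\Gamma)+n\sum_t\xi(t)\cdot g(t)-\E[\bar G\cdot S].
\]
Now use $\E|T-G-b|^2\ge2\E[(T-G)\cdot Z]-\E|Z|^2$. The design-dependent term $\E[\bar G\cdot S]$ cancels, leaving
\[
\E|T-G|^2\ge|b|^2+2\tr(Db\,\Gamma)+2n\sum_t\xi(t)\cdot g(t)-\E|S|^2-n\mu(|g|^2)+n|\theta|^2 .
\]
By \eqref{eq:score}, the last four terms sum to at least $n\Phi(z)+n|\bar\nu-\theta|^2$. For a nonadaptive design, $\sum_i\E J_{A_i}(z)=n\sum_a\pi_aJ_a(z)$, which gives the version with $\Phi^\pi$.
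\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:first}]
Apply an optimal rule independently to each block and average the values of $\psi$. This procedure is unbiased with risk at most $V/n$. Any unbiased procedure has $b\equiv0$, so \eqref{eq:info} at $z\in\cl Z$ shows that its maximum risk is at least $V/n$. The remaining inequality follows from Proposition \ref{prop:lower} below, since $K(\eta)<\infty$.
\end{proof}

\section{Proofs for Section \ref{sec:second}}

\subsection{The Variational Problem}

For any test family and any $C^1$ map $h:\D\to\R^d$, integration by parts and the inequality $|\sigma|^2/\rho\ge-2h\cdot\sigma-|h|^2\rho$ give
\begin{equation}\label{eq:weak}
\int\frac{|\sigma|^2}\rho\ge\sum_j\int\big\{2\tr(Dh\,\Gamma(z_j))-|h|^2\big\}\phi_j^2 .
\end{equation}
We also need a bump function. Given $\e>0$, let $\varphi$ be the square of a smooth function with compact support in the interior of $\cl C_\eta$, chosen so that $\int\varphi^2=1$ and $\int W_\eta\varphi^2\le\e$. By homogeneity, the last condition can be met by rescaling toward the origin. For $x\in\cl C_\eta$, the translate $\varphi(\cdot-x)$ is supported in the interior of the cone, and subadditivity gives
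\begin{equation}\label{eq:bump}
\int W_\eta(w)\varphi^2(w-x)\,dw\le W_\eta(x)+\e .
\end{equation}
Since $\varphi$ is a square, $\int|\nabla\log\varphi^2|^4\varphi^2<\infty$.

\begin{proof}[Proof of Proposition \ref{prop:slice}]
Write $\Gamma=\Gamma(z)$. Let $\chi$ be admissible in the definition of $\Lambda$, with finite energy for the potential $W_\eta(x+\Gamma s)$. Set
\[
\rho(w)=\int\chi^2(s)\,\varphi^2(w-x-\Gamma s)\,ds .
\]
Then $(z,\sqrt\rho)$ is a test family, and $\Gamma^\top\nabla\rho(w)=\int\nabla(\chi^2)(s)\,\varphi^2(w-x-\Gamma s)\,ds$. The Cauchy--Schwarz inequality gives $\int|\Gamma^\top\nabla\rho|^2/\rho\le4\int|\nabla\chi|^2$. With \eqref{eq:bump}, this proves the inequality.

If all $\Gamma(z_j)$ equal one injective $\Gamma$, the energy of a test family is $\int4|\Gamma^\top\nabla\sqrt\rho|^2+W_\eta\rho$. Integrating first over translates of the range of $\Gamma$ gives the reverse inequality.
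\end{proof}

The next lemma takes the place of an explicit ground state.

\begin{lemma}[Existence of a shrinkage function]\label{lem:field}
Let $\eta\in M$ and $\e>0$. There are a smooth $h:\D\to\R^d$, bounded together with its first two derivatives, and a neighborhood $U$ of $\eta$ such that
\begin{equation}\label{eq:field}
W_\eta(x)+2\tr(Dh(x)\Gamma(z))-|h(x)|^2\ge K(\eta)-3\e
\end{equation}
for all $x\in\cl C_\eta$ and all $z\in\cl Z$ over points of $U$. Moreover, $K$ is lower semicontinuous on $M$.
\end{lemma}

\begin{proof}
For measurable $f:\D\to\R^d$ with $|f|\le R$, let $h_f(x)=\int f(w)\varphi^2(w-x)\,dw$. Let $\omega$ be a distribution with masses $\omega_j$ on finitely many pairs $(x_j,z_j)$, where $x_j\in\cl C_\eta$ and $z_j\in\cl Z$ lies over $\eta$. Let $\Psi(f,\omega)$ be the $\omega$-average of the left side of \eqref{eq:field} with $h=h_f$.

Consider the test family $\phi_j=\sqrt{\omega_j}\,\varphi(\cdot-x_j)$, and put $\ell=\sigma/\rho$. Jensen's inequality for $|h_f|^2$ and \eqref{eq:bump} give
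\[
\Psi(f,\omega)\ge\int\big\{W_\eta-2f\cdot\ell-|f|^2\big\}\rho-\e .
\]
At each point, $\ell$ is the average of the vectors $\Gamma(z_j)^\top\nabla\log\phi_j^2$ with weights $\phi_j^2/\rho$. So Jensen's inequality also gives $\int|\ell|^4\rho\le C_\varphi$, uniformly in $\omega$. The choice $f=-\ell\,\one\{|\ell|\le R\}$ then yields
\[
\sup_f\Psi(f,\omega)\ge K(\eta)-\e-C_\varphi/R^2 .
\]
Fix $R$ so that the right side is at least $K(\eta)-2\e$.

The set of admissible $f$ is convex and weak-$*$ compact. The function $\Psi$ is concave and weak-$*$ continuous in $f$. It is linear in $\omega$, and continuous for the topology generated by the maps $\omega\mapsto\Psi(f,\omega)$. By Sion's theorem, a single $f$ has $\Psi(f,\omega)\ge K(\eta)-2\e$ for all $\omega$. Taking point masses proves \eqref{eq:field}, with $2\e$, for $z$ over $\eta$. Since $Dh$ is bounded and $\{(\mu P,\Gamma(z)):z\in\cl Z\}$ is compact, the bound with $3\e$ holds over a neighborhood $U$.

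Finally, take a test family at $\eta'\in M\cap U$. For small $\delta$ and $x$ in its support, the point $x'=x+(\eta'-\eta)/\delta$ lies in $\cl C_\eta$ and satisfies $W_\eta(x')\le W_{\eta'}^\delta(x)$. Apply \eqref{eq:weak} to the map $x\mapsto h(x')$ and use \eqref{eq:field}. The energy of the family is at least $K(\eta)-3\e-\int(W^\delta_{\eta'}-W_{\eta'})\rho$. Letting $\delta\downarrow0$ gives $K(\eta')\ge K(\eta)-3\e$.
\end{proof}

From now on, $\delta=n^{-1/3}$, so that $n\delta=\delta^{-2}=n^{2/3}$.

\subsection{Proof of the Upper Bounds in Theorem \ref{thm:main}}

\noindent\emph{Patching.} Fix $\e>0$. Cover $M$ by finitely many neighborhoods $U_k$ from Lemma \ref{lem:field}, with centers $\eta_k$ and functions $h_k$. Choose smooth $w_k\ge0$, compactly supported in $U_k$, that sum to one near $M$. For $p$ in the affine hull of $\cl H$, and with $B$ as in \eqref{eq:B}, let
\[
F(p)=\sum_kw_k(p)\,h_k\Big(\frac{p-\eta_k}\delta\Big),\qquad
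\Xi(p,\mu)=|F(p)|^2-2\delta\tr\{DF(p)B(\mu)\}.
\]
Then $F$, $\delta DF$ and $\delta^2D^2F$ are uniformly bounded. So $\Xi$ is bounded and $O(1/\delta)$-Lipschitz in $p$.

Suppose that $\mu_n\to\mu$, where $(\mu,\nu)\in\cl Z$ for some $\nu$, and that $q_n\in\cl H$ tends to $\mu P$. We claim that
\begin{equation}\label{eq:patch}
\limsup_n\Big\{\Xi(q_n,\mu_n)-\frac{V-v(q_n)}\delta\Big\}\le3\e-\sum_kw_k(\mu P)K(\eta_k).
\end{equation}
Indeed, the derivatives of the $w_k$ contribute $O(\delta)$ to $\Xi$. With $x_k=(q_n-\eta_k)/\delta$, convexity gives
\[
\Xi(q_n,\mu_n)\le\sum_kw_k(q_n)\big\{|h_k(x_k)|^2-2\tr(Dh_k(x_k)B(\mu))\big\}+o(1).
\]
Terms with $w_k(\mu P)=0$ are $o(1)$. For the others $\mu P\in U_k$, so \eqref{eq:B} and \eqref{eq:field} apply. Since $W_{\eta_k}(x_k)\le(V-v(q_n))/\delta$, the claim follows.

\medskip\noindent\emph{The procedure.} Let $m=\lceil n^{5/6}\rceil$ and $\beta=n^{-3/8}$, so that $m^{-1/2}\ll\beta\ll\delta$. Draw a simple random sample of $m$ blocks, the pilot, and assign them independently from $\pi^*$. Let $\hat\eta$ be the pilot average of $\zeta$, and let $\bar\eta$ be the nearest point of $\cl H$. Put
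\[
q=(1-\beta)\bar\eta+\beta\eta^\circ,\qquad\eta^\circ=|\cl T|^{-1}\sum_t\eta^t .
\]
Choose a rule $\hat u=(\hat\pi,\hat\psi)$ with $s_{\hat u}(q)\le H(q)+\beta$, and assign the other blocks independently from $\hat\pi$. The estimator is
\[
T=\sum_{\text{pilot}}\psi^*(A_i,O_i)+\sum_{\text{rest}}\hat\psi(A_i,O_i)-\delta^{-1}F(\hat\eta).
\]
Fix a population with type frequencies $\mu$, and let $p=\mu P$. All estimates below are uniform over populations. Given the pilot, the second-stage error has mean zero, so the risks of the two stages add.

\medskip\noindent\emph{First stage.} Let $Z=\sum_{\text{pilot}}\{\psi^*(A_i,O_i)-g(t_i)\}$. Then
\[
\E Z=0,\qquad\E|Z|^2\le mV,\qquad\E[(\hat\eta-p)Z^\top]=B(\mu).
\]
Hoeffding's inequality holds both for independent summands and for sampling without replacement \cite{Hoeffding}. It gives $\Prob(|\hat\eta-p|>r)\le Ce^{-cmr^2}$, and so $\E|\hat\eta-p|^4=O(m^{-2})$. By Taylor's theorem,
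\begin{align*}
\E|F(\hat\eta)|^2&=|F(p)|^2+O(\delta^{-1}m^{-1/2}),\\
\E[Z\cdot F(\hat\eta)]&=\tr\{DF(p)B(\mu)\}+O(\delta^{-2}m^{-1/2}).
\end{align*}
Therefore
\begin{equation}\label{eq:stage1}
\delta^2\,\E|Z-\delta^{-1}F(\hat\eta)|^2\le\delta^2mV+\Xi(p,\mu)+o(1).
\end{equation}

\medskip\noindent\emph{Second stage.} Let $\mu'$ be the type frequencies outside the pilot. The conditional variance of the second stage is $(n-m)\{s_{\hat u}(\mu'P)-\mu'(|g|^2)\}$. For a small constant $c_0$, let $\cl G$ be the event $|\hat\eta-p|+|\mu'-\mu|\le c_0\beta$. Then $\Prob(\cl G^c)\le C\exp(-cn^{1/12})$. Since $s_{\hat u}$ is linear and nonnegative, $s_{\hat u}(\eta^t)\le|\cl T|s_{\hat u}(q)/\beta=O(1/\beta)$ for each $t$. So $\cl G^c$ contributes $o(1)$.

The point $\eta^\circ$ lies in the relative interior of $\cl H$. If $c_0$ is small, then on $\cl G$ we can write $q=(1-\beta)\mu'P+\beta\eta'$ with $\eta'\in\cl H$. Hence
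\begin{equation}\label{eq:stage2}
s_{\hat u}(\mu'P)\le s_{\hat u}(q)/(1-\beta)\le H(q)+O(\beta).
\end{equation}

\medskip\noindent\emph{Combining.} Put $\Omega(q,\mu)=\{V-H(q)+\mu(|g|^2)\}/\delta$. On $\cl G$ we have $|q-p|=O(\beta)$, so \eqref{eq:stage1} and \eqref{eq:stage2} give
\begin{equation}\label{eq:combine}
\delta^2\{\E|T-G|^2-nV\}\le\sup\big\{\Xi(q,\mu)-(1-m/n)\,\Omega(q,\mu)\big\}+o(1).
\end{equation}
The supremum is over all $\mu$ and all $q\in\cl H$ with $|q-\mu P|\le C\beta$. For such pairs $\Omega(q,\mu)\ge(V-v(q))/\delta-o(1)$, because $L$ is Lipschitz.

Take nearly maximizing pairs $(q_n,\mu_n)$. Pass to any subsequence on which $\mu_n\to\mu$ and $\Omega(q_n,\mu_n)$ converges in $[0,\infty]$. If the limit is infinite, the right side of \eqref{eq:combine} tends to $-\infty$. Otherwise $H(\mu P)-\mu(|g|^2)=V$ by continuity. Then \eqref{eq:patch} applies, and the upper limit is at most $3\e-\Kad$. Letting $\e$ tend to zero slowly with $n$ proves the adaptive upper bound.

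\medskip\noindent\emph{Nonadaptive designs.} Fix $\pi$ and $\lambda$ as in \eqref{eq:Kna}. Apply the construction to the experiment frozen at $\pi$, taking each $U_k$ so small that $\lambda\cdot J^\pi$ varies by at most $\e$ on it. Assign all blocks independently from $\pi_n=\pi+\delta\lambda$. To preserve unbiasedness, multiply $\psi^*$, $\hat\psi$ and $\zeta$ by $\pi_a/\pi_{n,a}$, and project $\zeta$ back onto the affine hull of $\cl H$.

This changes $\E|Z|^2$ by $O(m\delta)$ and the covariance $B$ by $O(\delta)$, so \eqref{eq:stage1} still holds. The second-stage second moment remains linear and nonnegative in the observable law. Its value at $q$ is
\[
s_{\hat u}(q)-\delta\lambda\cdot\hat J+O(\delta^2),\qquad\hat J_a=\sum_oq_a(o)|\hat\psi(a,o)|^2=O(1).
\]
So \eqref{eq:combine} holds with the extra term $-\lambda\cdot\hat J$ inside the supremum.

If $q_n\to\eta\in M^\pi$, then both $\hat\psi$ and $\psi^*$ come within $o(1)$ of the minimum $H^\pi(q_n)$. Their average is also unbiased, so the parallelogram law gives $\sum_{a,o}\pi_aq_{n,a}(o)|\hat\psi-\psi^*|^2\to0$. Hence $\hat J\to J^\pi(\eta)$. The upper limit in \eqref{eq:combine} is now at most $4\e-\inf_{M^\pi}(K^\pi+\lambda\cdot J^\pi)$. A diagonal choice of $\pi$, $\lambda$ and $\e$ completes the proof. \qed

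\subsection{Proof of the Lower Bounds in Theorem \ref{thm:main}}

\begin{proposition}\label{prop:lower}
In every finite experiment, $n^2\Rad\ge nV-(K(\eta)+o(1))n^{2/3}$ for each $\eta\in M$.
\end{proposition}

\begin{proof}
Fix a test family at $\eta$ and $\e>0$. Choose $\delta_0>0$ such that $\eta+\delta_0x\in\cl H$ for $x$ near the support of $\rho$, and $\int W_\eta^{\delta_0}\rho\le\int W_\eta\rho+\e$.

Triangulate $\cl H$. At each vertex $p$, choose $\tilde z(p)$ over $p$ with $\Phi(\tilde z(p))=v(p)$, and interpolate linearly. The map $\tilde z$ is Lipschitz, and $\tilde z(p)$ lies over $p$ for every $p$. Since $\Phi$ is concave and $v$ is uniformly continuous, a fine triangulation gives $\Phi(\tilde z(p))\ge v(p)-\e\delta_0$. For $\delta\le\delta_0$, set
\[
z_j(x)=(\mu_j(x),\nu_j(x))=(1-\delta/\delta_0)\,z_j+(\delta/\delta_0)\,\tilde z(\eta+\delta_0x).
\]
This point lies over $\eta+\delta x$, and $\Phi(z_j(x))\ge V-\delta\{W_\eta^{\delta_0}(x)+\e\}$ by concavity. Because $\Gamma$ is a polynomial, the map $x\mapsto\Gamma(z_j(x))-\Gamma(z_j)$ has supremum norm and Lipschitz constant $O(\delta)$.

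Take any procedure with finite maximum risk, and let $h(x)=-\delta\,b(\eta+\delta x)$. Lemma \ref{lem:info} gives
\[
\delta^2\big\{\E_{\mu_j(x)}|T-G|^2-nV\big\}\ge|h(x)|^2-2\tr\{Dh(x)\Gamma(z_j(x))\}-W_\eta^{\delta_0}(x)-\e .
\]
The same $h$ appears for every $j$, since the bias depends only on the observable law. Multiply by $\phi_j^2$, integrate, and sum over $j$. Integrating by parts and completing the square, we obtain
\[
\delta^2\Big\{\max_{t_1,\dots,t_n}\E|T-G|^2-nV\Big\}\ge-\int\Big\{\frac{|\sigma_n|^2}\rho+W_\eta\rho\Big\}-2\e,
\]
where $\sigma_n$ is the columnwise divergence of $\sum_j\Gamma(z_j(x))\phi_j^2(x)$. The right side does not depend on the procedure. Finally,
\[
|\sigma_n-\sigma|\le C\delta\sum_j\big(|\phi_j||\nabla\phi_j|+\phi_j^2\big)\le C'\delta\sqrt\rho,
\]
so the integral converges to the energy of the test family.
\end{proof}

This gives the adaptive lower bound. For the nonadaptive one, let $\kappa=\limsup n^{4/3}(V/n-\Rna)$, which lies in $[0,\infty)$. Take nearly minimax procedures along a subsequence that attains $\kappa$. With probability $\e$, replace each by the unbiased i.i.d.\ procedure based on $(\pi^*,\psi^*)$. The resulting maximum risks are at most $V/n-\{(1-\e)\kappa-o(1)\}n^{-4/3}$, and the expected assignment frequencies satisfy $\pi_n\ge\e\pi^*$. Along a further subsequence, $\pi_n$ tends to some $\pi$ of full support.

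Fix $\eta\in M^\pi$, and build the paths $z_j(x)$ as above for the experiment frozen at $\pi$. On these paths $J_a(z_j(x))=J_a^\pi(\eta)+O(\delta)$. The upper estimate follows from convexity of $J_a$. The lower one follows by keeping only the terms with $\eta_a(o)>0$, which are smooth. Repeat the preceding proof, using Lemma \ref{lem:info} with $\Phi^{\pi_n}=\Phi^\pi-\sum_a(\pi_{n,a}-\pi_a)J_a$. This gives
\[
\max_{t_1,\dots,t_n}\E|T-G|^2\ge nV^\pi-n(\pi_n-\pi)\cdot J^\pi(\eta)-(K^\pi(\eta)+o(1))n^{2/3}.
\]
The terms of order $n$ force $V^\pi\le V$, so $\pi\in\Pi$. With $\lambda_n=(\pi_n-\pi)/\delta$, we conclude that
\begin{equation}\label{eq:tilt}
K^\pi(\eta)+\lambda_n\cdot J^\pi(\eta)\ge(1-\e)\kappa-o(1)\qquad\text{for each }\eta\in M^\pi .
\end{equation}

It remains to replace $\lambda_n$ by a fixed vector. Let $\bar J$ be the orthogonal projection of $J^\pi$ onto $\one^\perp$. For $x\in\one^\perp$, let $f(x)$ be the infimum of $\sum_k\omega_kK^\pi(\eta_k)$ over finite convex combinations with $\eta_k\in M^\pi$ and $\sum_k\omega_k\bar J(\eta_k)=x$. Averaging \eqref{eq:tilt} shows that $f(0)\ge(1-\e)\kappa$.

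The function $f$ is convex and proper. By Carath\'eodory's theorem, $|\cl A|+1$ terms suffice in its definition. Since $M^\pi$ is compact and $K^\pi\ge0$ is lower semicontinuous, $f$ is lower semicontinuous. It is therefore the supremum of its affine minorants \cite[Theorem 12.1]{Rock}. So some $\lambda\perp\one$ satisfies $f(x)+\lambda\cdot x\ge(1-\e)\kappa-\e$ for all $x$. Taking $x=\bar J(\eta)$ and letting $\e\to0$ gives $\Kna\ge\kappa$.

Both expansions are now proved, and $0\le\Kna\le\Kad$ follows from $\Rad\le\Rna\le V/n$. \qed

\subsection{Proof of Theorem \ref{thm:dich}}

By \eqref{eq:linear} and Sion's theorem, there are $y_1,\dots,y_d\in\cl Y$ such that
\begin{equation}\label{eq:y}
\sum_k\nabla y_k\cdot\Gamma(z)e_k\ge\gamma\qquad\text{for all }z\in\cl Z .
\end{equation}

\noindent\emph{Upper bound in (b).} Let $z$ attain $\gamma$ and lie over $\eta$. Write $W=W_\eta$ and $\Gamma_k=\Gamma(z)e_k$. The function
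\[
N(w)=\tfrac12\inf_x\{W(x+w)+W(x-w)\}
\]
is a finite seminorm on $\D$, and $N\le W$. If $l$ is linear and $l\le N$, then $p\mapsto l(p-\eta)$ belongs to $\cl Y$. So the Hahn--Banach theorem gives $N\le\|\cdot\|_*$. Choose $x_k$ with $\frac12\{W(x_k+\Gamma_k)+W(x_k-\Gamma_k)\}\le\|\Gamma_k\|_*+\e$.

Apply Proposition \ref{prop:slice} with $x=\sum_kr_kx_k$, taking $\chi$ to be the first Dirichlet eigenfunction of the box $\prod_k[-r_k,r_k]$, a product of cosines. We have $W(x+\Gamma s)\le\sum_kW(r_kx_k+s_k\Gamma_k)$. Convexity of $W$ and symmetry of $\chi$ then give
\[
K(\eta)\le\sum_k\big\{9.87\,r_k^{-2}+r_k(\|\Gamma_k\|_*+\e)\big\}.
\]
Optimizing the $r_k$ and letting $\e\to0$ yields $\Kad\le4.06\sum_k\|\Gamma_k\|_*^{2/3}\le4.06\,d^{1/3}\gamma^{2/3}$. With Proposition \ref{prop:lower}, this also proves (a) when $\gamma=0$.

\medskip\noindent\emph{Lower bound in (b).} Let $d=1$ and $\gamma>0$. By \cite[Appendix C]{SDT}, there is an odd $C^1$ function $h_A$, positive on $(0,\infty)$, with $|s|+2h_A'(s)-h_A(s)^2=K_A$. For $s>0$ we have $h_A''=h_Ah_A'-1/2$. A negative value of $h_A'$ would thus force $h_A\to-\infty$, so $h_A'\ge0$.

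Fix $\eta\in M$, and put $s=\gamma^{-2/3}\nabla y_1\cdot x$ and $h(x)=\gamma^{1/3}h_A(s)$. Since $y_1\in\cl Y$, we have $W_\eta(x)\ge\gamma^{2/3}|s|$. Together with \eqref{eq:y}, this gives $W_\eta+2Dh\,\Gamma(z)-h^2\ge K_A\gamma^{2/3}$ for all $z\in\cl Z$. Now \eqref{eq:weak} shows that $K(\eta)\ge K_A\gamma^{2/3}$.

\medskip\noindent\emph{Part (a) when $\gamma>0$.} By Theorem \ref{thm:first}, it suffices to construct a procedure that gains a constant multiple of $n^{-4/3}$. Write $y=(y_1,\dots,y_d)$. We need two kinds of rules.

First consider the identified estimand $g_\e(t)=g(t)-\e y(\eta^t)$. Its dual function is
\[
\Phi(z)-2\e\sum_t\{\nu(t)-\mu(t)g(t)\}\cdot y(\eta^t)+O(\e^2).
\]
As $\e\to0$, its maximizers have bounded $\nu P$, and their limit points maximize $\Phi$. On $\cl Z$, the measure $\nu-\mu g$ has total mass zero, so the sum is at least $\gamma$ by \eqref{eq:linear} and \eqref{eq:y}. Hence for small $\e$, Lemma \ref{lem:dual} gives a rule $u_\e$ that is unbiased for $g_\e$ and has variance at most $V-\e\gamma$ at every type.

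Second, Lemma \ref{lem:dual}(b) gives $2d$ rules for $g$ whose variances at type $t$ are at most $V\pm y_k(\eta^t)$, one for each $k$ and each sign.

Let $c,\alpha>0$ be constants chosen below, and let $\e=\alpha\delta$. Split the population uniformly at random into a group $I_0$ of size $m=\lceil c\alpha n^{2/3}\rceil$ and groups $I_1,I_2,I_3$ of fixed sizes, each at least $n/4$. Let $p$ be the observable law of the population.
\begin{itemize}
\item On $I_0$, use a fixed rule of full support. Also form an estimate $\hat y$ of $y(p)$ with mean squared error at most $C_2/m$.
\item On $I_1$, give each block one of the $2d$ rules uniformly at random. The variance per block is at most $V$. For each of these rules $u$, the data estimate $s_u(p)$ with mean absolute error $O(n^{-1/2})$.
\item On $I_2$, use the rule with the smallest estimate. The expected variance per block is at most $V-|y(p)|/\sqrt d+O(n^{-1/2})$.
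\item On $I_3$, use $u_\e$ on the event $\cl B=\{|\hat y|\le\delta/\alpha\}$, and an optimal rule otherwise.
\end{itemize}
Let $T$ be the sum of all the values of $\psi$. Its error is the sum of four centered terms, one for each group, and the term $-\e\one_{\cl B}\sum_{I_3}y(\eta^{t_i})$. The centered terms from $I_1,I_2,I_3$ are orthogonal to each other and to the remaining two terms. The sum of those two has second moment at most $C_1m+4n^2\e^2\{|y(p)|^2\Prob(\cl B)+O(1/n)\}$. The constants $C_1,C_2$ do not depend on $c$ or $\alpha$. With $x=|y(p)|/\delta$, it follows that uniformly over populations,
\begin{equation}\label{eq:gain}
\delta^2\{\E|T-G|^2-nV\}\le C_1c\alpha+\Prob(\cl B)\Big(4\alpha^2x^2-\frac{\alpha\gamma}4\Big)-\frac x{4\sqrt d}+o(1).
\end{equation}

Take $c=\gamma/(16C_1)$, and then take $\alpha$ small. If $x\le1/(2\alpha)$, Chebyshev's inequality gives $\Prob(\cl B^c)\le4C_2\alpha/c\le1/2$. Also $4\alpha^2x^2\le2\alpha x\le x/(4\sqrt d)$. So the right side of \eqref{eq:gain} is at most $-\alpha\gamma/16+o(1)$.

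If $x>1/(2\alpha)$, then $4\alpha^2x^2\Prob(\cl B)\le16$. This is immediate for $x\le2/\alpha$, and for larger $x$ it follows from $\Prob(\cl B)\le4C_2/(c\alpha x^2)$. The right side of \eqref{eq:gain} is then at most $\alpha\gamma/16+16-1/(8\alpha\sqrt d)+o(1)$, which is below $-1$ for small $\alpha$ and large $n$. \qed

\section{Proofs for Section \ref{sec:examples}}

Two standard spectral facts are used. For $r,w>0$, the operator $-r\,d^2/ds^2+w|s|$ has ground-state energy $r^{1/3}w^{2/3}|a_1'|$ on $\R$. On $(0,\infty)$ with a Dirichlet condition, the energy is $r^{1/3}w^{2/3}|a_1|$.

\begin{proof}[Proof of Theorem \ref{thm:arms}]
Parametrize $\cl H$ by the vector $p\in[0,1]^k$ of arm means. A rule must have full support and the form $\psi(a,o)=q_ao/\pi_a+c_a$, with $\sum_a\pi_ac_a=0$. Minimizing first over the $c_a$ and then over $\pi$ gives
\[
H^\pi(p)=|Qp|^2+\sum_a\frac{|q_a|^2p_a(1-p_a)}{\pi_a},\qquad
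H(p)=|Qp|^2+\Big(\sum_a|q_a|\sqrt{p_a(1-p_a)}\Big)^2 .
\]
Let $V_0=(\sum_a|q_a|)^2/4$. The rule with probabilities $\pi^*$ and $\psi^*(a,o)=q_a(o-\frac12)/\pi_a^*$ has $|\psi^*|^2\equiv V_0$. Hence $H\le H^{\pi^*}\le V_0$, with equality at $p^\circ=\frac12\one$. Mixing the types $0$ and $\one$ shows that $L(p^\circ)=0$. So $V=V_0$ and this rule is optimal.

If $v(p)=V$, then $L(p)=0$, so $Qp=0$, and the formula for $H$ forces $p=p^\circ$. The same holds for $v^{\pi^*}$. Both $H$ and $H^{\pi^*}$ are smooth with an interior maximum at $p^\circ$. In both experiments the potential is therefore the directional derivative of $L$.

We claim that $L(p^\circ+x)=\|Qx\|_Q$ for small $x$. The inequality $\ge$ is immediate from the definitions. Conversely, take an optimal $\omega$ supported on types with $Qt\ne0$. Its total mass is $O(|x|)$, and the residual $x-\sum_t\omega_t(t-p^\circ)$ is an $O(|x|)$ element of $\ker Q$. The vectors $t-p^\circ$ with $Qt=0$ form a symmetric set that spans $\ker Q$. Their convex hull thus contains a neighborhood of zero in $\ker Q$. So the remaining mass can be placed on these types to match the residual at no cost. This proves the claim, and $W(x)=\|Qx\|_Q$.

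Every least favorable $\mu$ is supported on types with $g(t)=0$. Take $\zeta=p^\circ+e_A(O-\frac12)/\pi_A^*$ in \eqref{eq:B}. Then row $a$ of $\Gamma$ is $q_a^\top/(4\pi_a^*)$ for every maximizer. The matrix $Q\Gamma=\Sigma$ is invertible, and $W(x+\Gamma s)=\|Qx+\Sigma s\|_Q$ is a translate of $\|\Sigma s\|_Q$. Proposition \ref{prop:slice} gives the stated constant, both for the original experiment and for the one frozen at $\pi^*$. Since $\Rna$ lies between $\Rad$ and the frozen minimax risk, it has the same expansion.

For outcomes in $[0,1]$, the lower bound is inherited from the binary case. For the upper bound we use the rounding argument of \cite{SDT,Hull}. Replace each potential outcome by an independent Bernoulli variable with that mean, and average the binary estimator over this rounding. The result depends only on observed outcomes. The assignment is independent of the rounding, so Jensen's inequality shows that the maximum risk does not increase.
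\end{proof}

For two arms, the function $y(p)=p_1-p_2$ belongs to $\cl Y$ and has $\nabla y\cdot\Gamma=1$. So $\gamma\ge1$, and Theorem \ref{thm:dich}(b) with $\Kad=K_A$ gives $\gamma=1$.

\begin{proof}[Proof of Corollary \ref{cor:pairs}]
Let the rows of $Q$ be an orthonormal basis of $\one^\perp$. Then $|Qx|^2=k^{-1}\sum_{a<b}(x_a-x_b)^2$. Projecting pairwise estimates onto mutually consistent ones does not increase the loss. So the loss may be taken as $2|\hat\tau-\tau|^2/(k-1)$.

Here $V=k(k-1)/4$ and $\Sigma=(k/4)I$. For binary $t$ we have $|Qt|^2=k^{-1}\sum_{a<b}|t_a-t_b|$. The triangle inequality gives $\|Qx\|_Q\ge k^{-1}\sum_{a<b}|x_a-x_b|$, and decomposing $x$ into its level sets gives equality. Hence $\Kad$ is the ground-state energy of $-4\Delta+\frac14\sum_{a<b}|x_a-x_b|$ on $\one^\perp$, which is $4^{-1/3}E_k$ by scaling. This proves the expansion.

For the bounds we use the pair decomposition of Hall and Post \cite{HP}. On $\one^\perp$ we have $|\nabla\chi|^2=k^{-1}\sum_{a<b}\{(e_a-e_b)\cdot\nabla\chi\}^2$, so the energy is a sum over pairs. Along lines parallel to $e_a-e_b$, with coordinate $s=x_a-x_b$, the term for that pair is the quadratic form of $-(16/k)\,d^2/ds^2+|s|/4$. It is at least $k^{-1/3}|a_1'|$, which gives $c_k\ge|a_1'|$, with equality for $k=2$.

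An isotropic Gaussian $\chi$ has the same profile on all of these lines. Optimizing its width gives, with $X$ standard normal,
\[
c_k\le\min_{r>0}\Big\{\frac1{4r^2}+r\,\E|X|\Big\}<1.0242 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
(a) The observable law of the deleted type is an affine combination of the other three, so the rules are those of the two-arm experiment. Now $\cl H=\{p\in[0,1]^2:p_1\ge p_2\}$ and $L(p)=p_1-p_2$. As in the proof of Theorem \ref{thm:arms}, we find $V=1$, $M=\{p^\circ\}$ and $(1,-1)\Gamma=1$, with or without freezing at the uniform design. Up to translation, the potential in Proposition \ref{prop:slice} is $s$ for $s\ge0$ and infinite otherwise. Its ground-state energy is $4^{1/3}|a_1|$.

(b) Parametrize $\cl H$ by the prevalence $p$. The Fisher informations of the two tests are $I_1=1/\{p(2-p)\}$ and $I_2=1/(1-p^2)$. Writing $\nu-\bar\nu\mu=(-r,r)$, we have $J_a=\bar\nu^2+r^2I_a$. Lemma \ref{lem:dual}(a) gives
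\[
v^\pi(p)=\frac1{\pi_1I_1+\pi_2I_2}-p(1-p),\qquad v(p)=\min(p,1-p).
\]
So $V=1/2$, $M=\{1/2\}$ and $W(x)=|x|$. Choosing a test by a fair coin, with $\psi(1,o)=2o$ and $\psi(2,o)=2o-1$, gives variance $1/2$ at both types. Thus Assumption \ref{ass} holds. Taking $\zeta=\psi$ in \eqref{eq:B} gives $\Gamma=1/2$, and so $\Kad=\Lambda[\,|s|/2\,]=|a_1'|$.

For any $\pi\in\Pi$, the function $v^\pi$ is smooth on $(0,1)$ and attains its maximum $V$ at $p=1/2$. So its potential there vanishes and $K^\pi(1/2)=0$. Also $J_1^\pi(1/2)=J_2^\pi(1/2)$, because $I_1=I_2$ at that point. Formula \eqref{eq:Kna} then gives $\Kna=0$.
\end{proof}

\end{document}
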